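# Exact Model Mixing Is Gradient Descent: The Limits of Learned Weights in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Federated Learning (FL) methods such as FedASMU keep one model on the server and mix each uploaded model into it with a scalar weight. FedASMU also mixes a fresh global model into ongoing local training, and it learns both weights. We ask what the best possible weights can achieve on smooth convex losses. First, we prove a rigidity theorem. With non-IID data and one task per device, any choice of weights and learning rates that preserves an optimal initial model computes plain gradient descent, with at most one step per round. Consequently, among guarantees that do not depend on heterogeneity, the best error after $R$ rounds over all continuous weight-learning rules is exactly that of $R$ gradient steps with predetermined stepsizes. That error is known to be $\Omega(R^{-1.6342})$. Then, we show that the barrier disappears if the data are IID or if each device may hold two tasks. In both cases a three-weight cycle on stale models attains Nesterov's rate $O(R^{-2})$ with no momentum buffer. With IID data, at least four devices and $K$ local steps, scalar weights attain $O(1/(KR^2))$ under every arrival order.

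## 1 Introduction

Federated Learning (FL) trains a shared model on data that stay on edge devices (McMahan et al. 2017). The devices differ in speed, which is called system heterogeneity. They also differ in their data distributions, which is called statistical heterogeneity.

Asynchronous FL handles the first difficulty by processing each upload when it arrives. In FedAsync (Xie, Koyejo, and Gupta 2019), the server replaces its model by a weighted combination of that model and the upload. The server needs no buffer, and the devices keep nothing between tasks. FedASMU (Liu et al. 2024) adds a second mixing step, in which a device blends a fresh global model into its local training. It poses the choice of server weights as a bi-level optimization problem, and it tunes both kinds of weights by gradient steps on their control parameters.

Existing works design and analyze particular weight formulas. To our knowledge, they leave open what the class as a whole can compute. The answer is not evident, because models under training act as memory. With $m$ devices the system holds $m+1$ vectors, which is enough room for momentum or for corrections to client drift.

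In this paper, we determine when scalar weights can use this memory. Our contributions are the following.

- We classify the parameter choices that are exact for non-IID data. All of them compute gradient descent, and a single test instance detects every other choice.
- We identify the optimal worst-case error of all continuous weight-learning rules, even rules that see the entire loss functions. It is polynomially worse than Nesterov's rate.
- We show that heterogeneity and the one-task restriction are both needed for this barrier. When either is removed, explicit weights attain Nesterov's rate.

Section 2 reviews earlier work, and Section 3 defines the system. Section 4 presents the results, Section 5 compares them, and Section 6 concludes. The formal statements and proofs are in the Appendix.

## 2 Related Work

Aggregation weights have been set by staleness (Xie, Koyejo, and Gupta 2019) and learned by hypergradients (Liu et al. 2024; Nakai-Kasai and Wadayama 2026). Other approaches add state, such as control variates (Karimireddy et al. 2020) or a server buffer (Nguyen et al. 2022). These works do not bound what all weight rules can do.

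A second line of work asks which methods have correct fixed points. Pathak and Wainwright (2020) show that FedAvg and FedProx generally do not. Closest in spirit to our classification, Ryu (2020) characterizes Douglas–Rachford splitting by its memory use, and Malitsky and Tam (2023) determine the memory required by frugal resolvent splittings. Those results concern a fixed iteration map. They do not cover time-varying weights, overlapping tasks, or downloads during training.

A third line concerns acceleration by scalars alone. Silver stepsizes give gradient descent the rate $O(n^{-\log_2(1+\sqrt2)})$ (Altschuler and Parrilo 2025). Ma and Chen (2026) rule out $O(n^{-2})$ for nonnegative predetermined stepsizes, and Ye and Liu (2026) do so for all real stepsizes. Jeong and Hong (2026) show that the silver rate is sharp.

Finally, Mitliagkas et al. (2016) observe that random delays act like momentum in expectation. Accelerated rates under delay have been obtained by feeding minibatches to an accelerated method (Woodworth et al. 2018; Attia, Gaash, and Koren 2024) and by explicit momentum recurrences (Gürbüzbalaban et al. 2026). These methods keep additional vectors on the server.

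We allow only one vector on the server and treat all weights at once. Our lower bound reduces this whole class to the stepsize problem. Our upper bounds use the potential function of Nesterov (1983) and Beck and Teboulle (2009), with stale models in place of the second stored sequence.

## 3 Asynchronous System Architecture

A server and $m\ge2$ devices solve

$$\min_{w\in\mathbb R^d}\Big\{F(w)=\frac1m\sum_{i=1}^mF_i(w)\Big\},\tag{$\mathcal P$}$$

where each $F_i$ is convex and $L$-smooth. Training starts at $w_0=0$. We write $w^*$ for a minimizer, $F^*=F(w^*)$ and $B=\|w_0-w^*\|$. The data are *IID* if $F_i=F$ for all $i$.

A *task* of Device $i$ has four steps.

1. The server dispatches its current model to the device.
2. The device takes one or more local steps
$$u\leftarrow u-\eta\nabla F_i(u),\qquad\eta>0.\tag{1}$$
3. At most once, between two local steps, the device downloads the current server model $w_g$ and performs a *refresh*
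$$u\leftarrow(1-\beta)u+\beta w_g.\tag{2}$$
4. The device uploads $u$, and the server sets
$$w\leftarrow(1-\alpha)w+\alpha u.\tag{3}$$

The weights $\alpha,\beta$ are arbitrary real numbers. Discarding an upload, as a staleness bound does, means $\alpha=0$. Unless stated otherwise, each device holds one task at a time. A task with a refresh has at least three local steps.

A *schedule* is a finite ordering of dispatches, refreshes and uploads, together with the number of local steps and the refresh slot of each task. Its *parameters* $\omega$ are all the values of $\alpha,\beta,\eta$, which may change at every use. The output $w_T$ is the final server model. The number of *rounds* $R$ is the largest number of disjoint time intervals that each contain an upload from every device. When we speak of an *arrival order*, each uploader receives its next task immediately.

A *rule* assigns parameters to every instance $(F_1,\dots,F_m)$ for a given schedule. It is *continuous* if its parameters converge whenever the losses and their gradients converge locally uniformly in a fixed dimension. Examples are staleness formulas and continuous functions of observed losses, models and hypergradients.

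The *worst-case error* $\mathcal E$ of a rule is the least constant, possibly infinite, such that

$$F(w_T)-F^*\le\mathcal E\,LB^2\tag{4}$$

for every instance and minimizer in every dimension. Like the guarantees of synchronous gradient descent and Nesterov's method, this bound has no heterogeneity term.

## 4 Optimal Staleness-aware Model Update

In this section, we first treat non-IID data. We then give two methods that escape the resulting barrier.

### 4.1 Model Update under Statistical Heterogeneity

Call fixed parameters *exact* if the output is optimal whenever $w_0$ is optimal. Formula 4 with $B=0$ requires this. Theorem 1 shows that exact parameters produce, on every instance, the last iterate of

$$x_0=w_0,\qquad x_j=x_{j-1}-h_j\nabla F(x_{j-1}),\qquad j=1,\dots,n,\quad n\le R,\tag{5}$$

where the real numbers $h_j$ do not depend on the instance.

The reason is that heterogeneity cancels only after every device has contributed. While contributions accumulate, the server model is biased, and any device that restarts receives a biased model. When the sum is complete, no pending task holds an earlier unbiased model. The main work is to prove that gradients taken at biased models never cancel one another.

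Let $\mathcal G(n)$ be the infimum of the constant in Formula 4 over $n$-step gradient descent with predetermined real stepsizes. Theorem 2 gives

$$\inf_{\text{schedules with }R\text{ rounds}}\ \ \inf_{\text{continuous rules}}\ \mathcal E=\mathcal G(R).\tag{6}$$

By Theorem 1.1 of Ye and Liu (2026) and by Altschuler and Parrilo (2025), there are absolute constants $c,C>0$ with

$$c\,n^{-1.6342}\le\mathcal G(n)\le C\,n^{-\log_2(1+\sqrt2)}.\tag{7}$$

Our separations use only Formula 7. Any sharper estimate of $\mathcal G$ transfers through Formula 6.

The classification also determines the refresh slot. A task with several local steps can contribute to an exact output only if it refreshes just before its last step, with $\beta=1$. FedASMU parametrizes $\beta$ in the form $s/(1+s)$, which never equals 1. When all tasks have several local steps, every continuous rule of that form has $\mathcal E\ge1/2$, the worst-case error of doing no training.

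### 4.2 Three-Weight Model Update on the Server

Suppose that each new server model uses a gradient step from the model one version earlier:

$$v_{-1}=v_0=w_0,\qquad v_{j+1}=(1-\alpha_j)v_j+\alpha_j\,(v_{j-1}-\eta\hat g_{j-1}).\tag{8}$$

Here $\hat g_{j-1}$ is an unbiased estimate of $\nabla F(v_{j-1})$ with variance at most $\sigma^2$. We choose the weights in cycles of three:

$$(\alpha_{3k},\alpha_{3k+1},\alpha_{3k+2})=\Big(t_k,\ \frac{1-1/t_k}{1+\rho_k},\ -\rho_k\Big).\tag{9}$$

With $t_k=\sqrt3+k/2$, $\rho_k=1/(t_{k+1}-1)$ and $\eta\le1/(2L)$, Theorem 3 gives

$$\mathbb E F(v_{3n})-F^*\le\frac{4B^2}{\eta(n+1)^2}+7(n+1)\eta\sigma^2.\tag{10}$$

For $\mu$-strongly convex losses, three constants suffice. With $\theta=\frac12\sqrt{\mu/L}$, repeating the weights $1/\theta,\ \frac{1-\theta}{1+\theta},\ -\theta$ gives the accelerated linear rate.

With IID data, Algorithm 1 realizes Formula 8 under every arrival order. After the first upload it rejects fresh models, because the stale ones carry the momentum.

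> **Algorithm 1: Three-weight update on the server**
>
> 1. Set $j=0$ and dispatch $w_0$ with version 0. Every task takes one local step.
> 2. Receive an upload, and let $o$ be the version it started from.
> 3. If $j=0$ or $o=j-1$, apply Formula 3 with $\alpha_j$ and increase $j$. Otherwise discard the upload.
> 4. Dispatch the current model with version $j$ to the uploader. Return to Line 2 until $j=3n$.

With non-IID data, we let each device hold two tasks. The server broadcasts $w_0$ twice and each later $v_j$ once it is formed. We assume that all uploads from one broadcast arrive before any from the next. Formula 3 then realizes Formula 8 with variance $\sigma^2/m$ and discards nothing. A suitable $\eta$ gives

$$\mathbb E F(w_T)-F^*=O\Big(\frac{LB^2}{R^2}+\frac{\sigma B}{\sqrt{mR}}\Big)\tag{11}$$

under arbitrary heterogeneity. This is the rate of accelerated minibatch SGD (Lan 2012).

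### 4.3 Multi-step Model Update on Devices

Now let the data be IID and $m\ge4$. Every task takes $K$ steps with $\eta=1/L$ and no refresh. Write $P$ for this local training map.

A *state* $(a,b)$ means that the server holds $b$ and that a known set $S$ of devices is training from $a$. The operation $\mathrm{Pass}(\gamma)$ waits for the pending uploads of $S$, which all equal $Pa$. It gives the first of them weight $\gamma$ and the last weight 1. Every other upload gets weight 0. If $|S|=1$, we use only $\gamma=0$, and the single upload gets weight 1.

The new $S$ consists of the devices training from the model that the server held just before that last upload. Hence

$$\mathrm{Pass}(\gamma):\ (a,b)\mapsto\big((1-\gamma)b+\gamma Pa,\ Pa\big).\tag{12}$$

> **Algorithm 2: Acceleration with $K$ local steps**
>
> Start at $(w_0,w_0)$ with any $m-1$ devices in $S$. For $k=0,\dots,n-1$, with $t_k=(k+2)/2$:
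>
> 1. Perform $\mathrm{Pass}(1-1/t_k)$.
> 2. Perform $\mathrm{Pass}(t_k)$. If $k=n-1$, output the server model.
> 3. Repeat $\mathrm{Pass}(0)$ until it has been performed an odd number of times and $|S|=m-1$.

Theorem 4 shows that, under every arrival order with $R\ge5$ rounds,

$$F(w_T)-F^*\le\frac{50\,LB^2}{KR^2}.\tag{13}$$

## 5 Comparison of Guarantees

This paper contains no experiments. The table compares worst-case errors with exact gradients, in units of $LB^2$. In every row the server stores one model and uses Formula 3.

| Data | Tasks per device | Setting | Error |
|---|---|---|---|
| Non-IID | 1 | best schedule and continuous rule | $\mathcal G(R)=\Omega(R^{-1.6342})$ |
| Non-IID | 1 | continuous rule, several local steps, $\beta\ne1$ | at least $1/2$ |
| Non-IID | 2 | broadcasts return in order | at most $72/R^2$ |
| IID | 1 | $m\ge2$, any arrival order | at most $72/R^2$ |
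| IID | 1 | $m\ge4$, $K$ steps, any arrival order | at most $50/(KR^2)$ |

The lower bounds concern guarantees with no heterogeneity term. They do not restrict guarantees that deteriorate with a dissimilarity constant. Formula 6 also excludes randomized or discontinuous rules, such as FedASMU's reinforcement-learning slot selector. Theorem 1 still applies to each fixed schedule that such a selector could produce.

The restriction to three or more steps in a refreshed task is necessary for Theorem 1. Let $m=2$ and $P_i=I-\eta\nabla F_i$. Suppose the server adopts $P_1w_0$, Device 2 refreshes between its two steps with $\beta=1/2$, and its upload gets weight $1/2$. The output $\frac12\big(P_1w_0+P_2(w_0-\eta\nabla F(w_0))\big)$ is exact, but it is generally not a gradient step.

## 6 Conclusion

With non-IID data and one task per device, exact asynchronous model mixing is gradient descent. No continuous way of learning the weights improves on predetermined stepsizes in the worst case. With IID data or a second task per device, stale models become usable memory, and the same server update attains Nesterov's rate.

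## Appendix

### A.1 Details for Model Update

We first show how Formula 3 computes averages. Suppose the server holds $v$ and receives $u_1,\dots,u_m$. Let $\gamma$ be irrational or at most 1, and put $s_l=1-\gamma+l\gamma/m$. Then $s_l\neq0$ for $1\le l\le m$.

Give $u_l$ the weight $\gamma/(ms_l)$. The successive server models satisfy $s_lw^{(l)}=s_{l-1}w^{(l-1)}+(\gamma/m)u_l$. Since $s_m=1$,

$$w^{(m)}=(1-\gamma)v+\frac\gamma m\sum_{l=1}^mu_l.\tag{14}$$

### A.2 Rigidity Analysis

**Assumption 1** (Smooth convex losses). Each $F_i$ is convex and $L$-smooth, and $F$ has a minimizer.

**Assumption 2** (One task per device). A device's next task is dispatched after its previous upload has been aggregated. Every refresh lies between two local steps of a task with at least three steps.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix a schedule with $R$ rounds. There is an instance $H=(H_1,\dots,H_m)$ of strongly convex losses, whose average is minimized at $w_0=0$, with the following property.*

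*If parameters $\omega$ give $w_T=0$ on $H$, then there are $n\le R$ and $h_1,\dots,h_n\in\mathbb R$ such that $\omega$ gives $w_T=x_n$ of Formula 5 on every instance in every dimension. If in addition every task has at least two steps and no $\beta$ equals 1, then $n=0$.*

*Proof.* Fix $\omega$ and execute the schedule formally, assigning to every model a *signature* in a real vector space. Let $V_0$ be spanned by symbols $g_{1,0},\dots,g_{m,0}$, subject only to the relation $\sum_ig_{i,0}=0$.

The signature of $w_0$ is 0. Formulas 2 and 3 act linearly on signatures. A local step of Device $i$ maps $c$ to $c-\eta g_{i,c}$. For $c\ne0$, the symbol $g_{i,c}$ is a new basis vector, created when the pair $(i,c)$ first occurs and reused afterwards.

List the new symbols as $e_1,e_2,\dots$ in order of creation, and let $V_j=V_0+\mathrm{span}(e_1,\dots,e_j)$. The *rank* of a signature is the least $j$ for which it lies in $V_j$. Device $i$ *owns* rank $j$ if $e_j=g_{i,c}$ for some $c$. Two facts follow from the definitions.

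- A local step at signature 0 gives a nonzero signature of rank 0.
- A local step at a nonzero signature strictly increases the rank, and the stepping device owns the new rank.

In particular, no local step outputs signature 0, and an upload of positive rank comes from the owner of that rank.

Call a model *clean* if its signature is 0. Call an upload *accepted* if $\alpha\ne0$, and a *reset* if $\alpha=1$. The *current* uploads are the accepted uploads since the latest reset, including that reset. Before any reset, all accepted uploads are current.

**Step 1: the server's rank is the largest rank of a current upload** (or 0 if there is none).

We use induction over uploads. The claim can fail only when an upload with $\alpha\notin\{0,1\}$ has the same rank $j>0$ as the server. In that case, an earlier current upload had rank $j$, and both uploads come from the owner of $j$.

By Assumption 2, the present task was dispatched after that earlier upload. By the induction hypothesis, the server had rank exactly $j$ throughout the task.

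The first local step therefore raises the local rank above $j$. A refresh leaves it above $j$ if $\beta\ne1$, and sets it to $j$ if $\beta=1$. At least one step follows any refresh. So the upload has rank above $j$, a contradiction.

**Step 2: an upload of rank 0 is one local step from a clean server model downloaded in the same task.**

The last step of such a task starts at signature 0. No step outputs signature 0, so either the task has one step, or a refresh directly precedes its last step. The first case is the claim.

In the second case, at least two steps precede the refresh. The local model before the refresh thus has a rank $j>0$ that the device owns and that exceeds the rank of the dispatched model.

Suppose $\beta\ne1$. The mixture has signature 0, so $w_g$ must also have rank $j$. By Step 1, an upload of rank $j$ is current at the time of the refresh. It came from the same device, and hence it preceded the dispatch. It was then also current at the dispatch, so the dispatched model had rank at least $j$. This is a contradiction. Therefore $\beta=1$ and $w_g$ is clean.

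**Step 3: the clean server models are gradient descent iterates.**

Let $s_1<s_2<\cdots$ be the accepted uploads after which the server is clean, and let $s_0$ denote the start. On an arbitrary instance, let $x_j$ be the server model after $s_j$. We prove the following by induction.

1. $x_j=x_{j-1}-h_j\nabla F(x_{j-1})$, where $h_j$ does not depend on the instance.
2. Every device uploads in $(s_{j-1},s_j]$.
3. No task still pending after $s_j$ downloaded a clean model before $s_j$.

Property 3 is trivial for $j=0$. For $j\ge1$, let $r$ be the last reset in $(s_{j-1},s_j]$. If there is none, let $r$ be the first accepted upload in that interval. Let $U$ be the set of accepted uploads in $[r,s_j]$.

Then $x_j$ is an affine combination of $x_{j-1}$ and the uploads in $U$, and each upload in $U$ has a nonzero coefficient. These uploads are current after $s_j$, so they have rank 0 by Step 1. By Step 2 and Property 3 for $j-1$, each is one local step from $x_{j-1}$.

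The server is never clean between upload $r$ and upload $s_j$. By Step 2, a task dispatched and completed in that period cannot upload a model of rank 0. So no device occurs twice in $U$. Writing $I$ for the set of devices that occur, we have

$$x_j=x_{j-1}-\sum_{i\in I}\gamma_i\nabla F_i(x_{j-1}),\qquad\sum_{i\in I}\gamma_i\,g_{i,0}=0,$$

where each $\gamma_i$ is nonzero and independent of the instance.

The set $I$ is nonempty and $V_0$ has only one relation. So $I$ contains all devices and all $\gamma_i$ are equal. This proves Properties 1 and 2. Since every device uploads in $[r,s_j]$, any task pending after $s_j$ was dispatched after upload $r$. This proves Property 3.

Thus a clean output equals some $x_n$, and $n\le R$ by Property 2. Under the last hypothesis of the theorem, Step 2 excludes uploads of rank 0, so $n=0$.

**Step 4: one instance detects every output that is not clean.**

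We use a general-position argument. Let $N$ be the number of local steps in the schedule, $Q$ the number of parameters, and $d=Q+N+m$. Choose linearly independent $b_1,\dots,b_{m-1}\in\mathbb R^d$ and put $b_m=-\sum_{i<m}b_i$. Define

$$H_i^\pi(u)=\frac L4\|u\|^2+\langle b_i,u\rangle+\frac{\pi_i(u)}{(1+\|u\|^2)^{N+1}},$$

where $\pi_i$ is a polynomial of degree at most $2N+1$ with $\pi_i(0)=0$ and $\nabla\pi_i(0)=0$.

The last term has a bounded Hessian. Let $\Pi$ be an open ball around zero in the space of tuples $\pi$, small enough that these Hessians have norm at most $L/4$. For $\pi\in\Pi$, each $H_i^\pi$ is strongly convex and $L$-smooth, and their average is minimized at 0.

Fix $\omega$ and write $e_j=g_{i_j,c_j}$. Define a linear map $\Lambda$ from signatures to $\mathbb R^d$ recursively by

$$\Lambda g_{i,0}=b_i,\qquad\Lambda e_j=\nabla H^\pi_{i_j}(\Lambda c_j).$$

Every model in the run on $H^\pi$ is the image of its signature. So if $\Lambda$ is injective, an output equal to 0 is clean.

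Let $\Pi_j$ be the open set of $\pi$ for which $\Lambda$ is injective on $V_{j-1}$. Let $Z_j\subset\Pi_j$ be the subset where $\Lambda e_j\in\Lambda V_{j-1}$. Every $\pi$ with non-injective $\Lambda$ lies in some $Z_j$.

For $\pi\in\Pi_j$, let $X$ consist of 0 and the points $\Lambda c_k$ with $k<j$ and $i_k=i_j$. Then $|X|\le N$, and $\Lambda c_j\notin X$ by injectivity. For $\xi\in\mathbb R^d$, add to $\pi_{i_j}$ the polynomial

$$\langle\xi,u-\Lambda c_j\rangle\prod_{z\in X}\|u-z\|^2.$$

This changes no gradient at a point of $X$, so it leaves $\Lambda$ unchanged on $V_{j-1}$. It adds a fixed positive multiple of $\xi$ to $\Lambda e_j$.

Hence the coordinates of $\Lambda e_j$ in a smooth local frame of $(\Lambda V_{j-1})^\perp$ form a submersion in $\pi$. Its zero set is locally $Z_j$. So $Z_j$ is a submanifold of codimension $d-\dim V_{j-1}>Q$.

Now let $Z$ be the set of pairs $(\omega,\pi)$ for which the output is not clean but equals 0 on $H^\pi$. The actual output is a rational function of $(\omega,\pi)$. Signatures are computed from $\omega$ by finitely many polynomial operations and equality tests. Thus $Z$ is semialgebraic, and each of its fibers over $\omega$ has dimension less than $\dim\Pi-Q$.

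We use two standard facts (van den Dries 1998, Chapter 4). A semialgebraic set whose fibers over $\mathbb R^Q$ have dimension at most $k$ has dimension at most $Q+k$. Also, projections do not increase dimension. So the projection of $Z$ to $\Pi$ misses some $\pi$. Take $H=H^\pi$ and apply Step 3. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. Every continuous rule on a schedule with $R$ rounds has $\mathcal E\ge\mathcal G(R)$, and Formula 6 holds. If every task has at least two steps and the rule never chooses $\beta=1$, then $\mathcal E\ge1/2$.*

*Proof.* Assume $\mathcal E<\infty$, and take $H$ from Theorem 1. Consider the instance $\bar H_i(u,v)=H_i(u)$ on $\mathbb R^d\times\mathbb R^{R+1}$. Let $\omega$ be the parameters that the rule chooses for it.

The origin is optimal, so Formula 4 forces the $u$-block of the output to be 0. By Theorem 1, $\omega$ computes Formula 5 with some $h_1,\dots,h_n$, where $n\le R$.

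Let $\Phi$ be any convex $L$-smooth function with a minimizer $v^*$, and let $x_0,\dots,x_n$ be its iterates under these stepsizes. We make two reductions that preserve the iterates, their values, and the minimizer $v^*$.

First, restrict $\Phi$ to the span of $v^*$ and the first $n$ gradients, and pad with unused coordinates. Then $\Phi$ is defined on $\mathbb R^{R+1}$.

Second, replace $\Phi$ by its infimal convolution with $M\|\cdot\|$, where $M>\max_j\|\nabla\Phi(x_j)\|$. This restricts the conjugate of $\Phi$ to a ball. The new function is convex, $L$-smooth and $M$-Lipschitz, and it agrees with $\Phi$ wherever $\|\nabla\Phi\|<M$.

Now define

$$F_i^\epsilon(u,v)=H_i(u)+\epsilon^2\Phi(v/\epsilon).$$

As $\epsilon\to0$, these losses and their gradients converge locally uniformly to those of $\bar H$. So the parameters $\omega^\epsilon$ chosen by the rule converge to $\omega$.

Let $W(\omega')$ be the output of parameters $\omega'$ when all losses equal $\Phi$. The map $W$ is continuous, and $W(\omega)=x_n$. On $F^\epsilon$, the $v$-block of the output is $\epsilon W(\omega^\epsilon)$, and $(0,\epsilon v^*)$ is a minimizer. The $u$-block contributes a nonnegative error, so

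$$\epsilon^2\big(\Phi(W(\omega^\epsilon))-\Phi(v^*)\big)\le\mathcal E L\epsilon^2\|v^*\|^2.$$

Divide by $\epsilon^2$ and let $\epsilon\to0$. Since $\Phi$ was arbitrary, $\mathcal E\ge\mathcal G(n)$. Zero stepsizes are allowed, so $\mathcal G(n)\ge\mathcal G(R)$. In the last case of the theorem, $n=0$ and $\mathcal G(0)=1/2$.

For the reverse inequality in Formula 6, use synchronous rounds with one local step. Given $h_1,\dots,h_R$, choose $\eta$ so that every nonzero $h_j/\eta$ is irrational. Formula 14 with $\gamma=h_j/\eta$ then performs step $j$ of Formula 5 in round $j$. ∎

### A.3 Convergence Analysis

**Assumption 3** (Unbiased sampling and bounded variance). Each local gradient uses an independent sample, is unbiased, and has variance at most $\sigma^2$. The arrival order is independent of the samples.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and consider Formulas 8 and 9.*

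*(a) With $t_k=\sqrt3+k/2$, $\rho_k=1/(t_{k+1}-1)$ and $\eta\le1/(2L)$, Formula 10 holds.*

*(b) Let $F$ be $\mu$-strongly convex, $\sigma=0$, $\eta=1/(2L)$ and $1/t_k=\rho_k=\theta=\frac12\sqrt{\mu/L}$. Then*
$$F(v_{3n})-F^*\le\tfrac32(1-\theta)^n\big(F(w_0)-F^*\big).$$

*(c) With IID data, Algorithm 1 performs at least one step of Formula 8 per round. With arbitrary data, the two-task scheme performs one step per round with variance at most $\sigma^2/m$, and Formula 11 holds.*

*Proof.* Translate so that $w^*=0$, and put $f=\eta(F-F^*)$. This function is $\frac12$-smooth and $\nu$-strongly convex, where $\nu=0$ in (a) and $\nu=\eta\mu$ in (b).

First, we rewrite one cycle. Put $t=t_k$ and $\rho=\rho_k$. In both cases $t\ge3/2$ and $0<t\rho\le3/2$. Write

$$y=v_{3k-1},\quad x=v_{3k},\quad\hat z=v_{3k+1},\quad y^+=v_{3k+2},\quad x^+=v_{3k+3}.$$

Let $p,q,r$ be the gradients of $f$ at $y,x,\hat z$. Let $\xi_1,\xi_2,\xi_3$ be the errors in their estimates. These are martingale differences with conditional second moments at most $s^2=\eta^2\sigma^2$. Expectations within the cycle are conditional on earlier cycles.

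Set $u=ty-(t-1)x$ and $z^+=\hat z-r-\xi_3$. The three updates read

$$\hat z=u-t(p+\xi_1),$$
$$(1+\rho)y^+=\rho\hat z+y-(p+\xi_1)-(1-1/t)(q+\xi_2),$$
$$x^+=(1+\rho)y^+-\rho z^+.\tag{15}$$

Define $a=tp$, $\delta=(t-1)q-tp$, $\zeta=t\xi_1+(t-1)\xi_2-t\rho\xi_3$ and $e=\delta-t\rho r+\zeta$. Formula 15 gives $t(x^+-y)=-2a-e$.

Next, we bound the function values. Smoothness and convexity give

$$f(y)\le f(x)+\langle p,y-x\rangle-\|p-q\|^2.$$

Averaging the same inequality at the minimizer with the strong convexity inequality gives

$$f(y)\le\langle p,y\rangle-\tfrac12\|p\|^2-\tfrac\nu4\|y\|^2.$$

Add these with weights $t(t-1)$ and $t$. By Jensen's inequality, $t(t-1)\|p-q\|^2+t\|p\|^2\ge\|\delta\|^2$. Hence

$$t^2f(y)\le t(t-1)f(x)+\langle a,u\rangle-\tfrac12\|\delta\|^2-\tfrac{t\nu}4\|y\|^2.\tag{16}$$

Smoothness also gives

$$t^2f(x^+)\le t^2f(y)-\langle a,2a+e\rangle+\tfrac14\|2a+e\|^2=t^2f(y)-\|a\|^2+\tfrac14\|e\|^2.$$

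Apply Cauchy–Schwarz to the three terms of $e$ with weights $\frac12,\frac38,\frac18$, and use $t\rho\le3/2$. This yields

$$t^2f(x^+)\le t^2f(y)-\|a\|^2+\tfrac12\|\delta\|^2+\tfrac32\|r\|^2+2\|\zeta\|^2.\tag{17}$$

Then, we bound the distances. Cocoercivity gives $\langle r,\hat z\rangle\ge2\|r\|^2$. Expanding first $z^+$ and then $\hat z$,

$$\tfrac12\mathbb E\|z^+\|^2\le\tfrac12\|u\|^2-\langle a,u\rangle+\tfrac12\|a\|^2-\tfrac32\mathbb E\|r\|^2+\tfrac12(t^2+1)s^2.\tag{18}$$

We have $\mathbb E\|\zeta\|^2\le3t^2s^2$. Adding Formulas 16–18 gives

$$\mathbb E\big[t^2f(x^+)+\tfrac12\|z^+\|^2\big]\le t(t-1)f(x)+\tfrac12\|u\|^2-\tfrac{t\nu}4\|y\|^2+7t^2s^2.\tag{19}$$

Let $z_0=w_0$, and let $z_{k+1}$ be the vector $z^+$ of cycle $k$. In cycle 0 we have $u=y=z_0$. In cycle $k\ge1$, Formula 15 gives $u=y+(t_k-1)\rho_{k-1}(z_k-y)$.

*(a)* Here $u=z_k$. Put $A_k=t_k(t_k-1)$, so that $A_{k+1}=t_k^2-\frac14$. By Formula 19, the expectation of $A_kf(v_{3k})+\frac12\|z_k\|^2$ grows by at most $7t_k^2s^2$ in cycle $k$. Its initial value is at most $B^2$, because $f(w_0)\le B^2/4$. Finally,

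$$A_n\ge\frac{(n+1)^2}4,\qquad\sum_{k<n}t_k^2\le n\Big(A_n+\frac14\Big)\le(n+1)A_n.$$

Dividing by $\eta A_n$ proves Formula 10.

*(b)* Here $u=\theta y+(1-\theta)z_k$ and $t\nu/4=\theta/2$. By convexity of the squared norm, Formula 19 shows that $t^2f(v_{3k})+\frac12\|z_k\|^2$ contracts by the factor $1-\theta$. Initially $\frac12\|w_0\|^2\le f(w_0)/\nu=\frac12t^2f(w_0)$, which proves the claim.

*(c)* In Algorithm 1, the accepted uploads follow Formula 8. We check that whenever the server has version $j\ge1$, some device is training from version $j-1$.

For $j=1$, this holds because $m\ge2$. For $j\ge2$, consider the device that created version $j-1$. It received that version. Until version $j$ appeared, each of its uploads was rejected and it received version $j-1$ again. The next upload from version $j-1$ is accepted, so every round contains an acceptance.

In the two-task scheme, every $\alpha_j$ in (a) is irrational or less than 1. So Formula 14 applies with $\gamma=\alpha_j$. The average of the $m$ uploads from $v_{j-1}$ is an unbiased gradient step on $F$ with variance at most $\sigma^2/m$. Take $n=\lfloor R/3\rfloor$ and

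$$\eta=\min\Big\{\frac1{2L},\ \frac{B\sqrt m}{\sigma(n+1)^{3/2}}\Big\}$$

in Formula 10 to obtain Formula 11. For $\sigma=0$, both schemes have error at most $8LB^2/(n+1)^2\le72LB^2/R^2$. ∎

**Theorem 4.** *Let Assumption 1 hold with IID data, exact gradients and $m\ge4$. Let every task take $K$ steps with $\eta=1/L$ and no refresh. For every arrival order and $R\ge5$, Algorithm 2 with $n=\lfloor R/5\rfloor$ finishes within $R$ rounds and satisfies Formula 13. After $R$ rounds of cyclic arrivals, any predetermined weights have worst-case error at least $LB^2/(2K(2R+1)^2)$.*

*Proof.* First, we follow one iteration from a state $(x,z)$ with $|S|=m-1$. Write $t=t_k$. By Formula 12, Line 1 leads to $(y,Px)$ and Line 2 leads to $(z^+,Py)$, where

$$y=\frac zt+\Big(1-\frac1t\Big)Px,\qquad z^+=tPy-(t-1)Px.$$

In each of these passes, all members of $S$ except the last uploader enter the new $S$. So $|S|\ge2$ after Line 1 and $|S|\ge1$ after Line 2.

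In Line 3, each pass maps $(a,b)$ to $(b,Pa)$. The new $S$ is nonempty, because it contains the device that ended the previous pass.

We claim that the new $S$ contains every device that has uploaded during Line 3, except the one that ends the present pass. If such a device uploaded in the present pass, it received $b$. Otherwise it was not in the old $S$, since all members of that set upload in the pass. By induction it then ended the previous pass, and so it also holds $b$.

Every pass ends once all devices have uploaded, if not earlier. Lines 1 and 2 therefore take at most two rounds. Line 3 takes at most three: one for all devices to upload, one to finish the pass then in progress, and one to correct the parity. It ends in a state $(P^i(Py),P^jz^+)$ with $i,j\ge0$ and $|S|=m-1$.

Next, we bound the error. A gradient step $w\mapsto w'$ with $\eta=1/L$ satisfies, for every $u$,

$$\tfrac1L\big(F(w')-F(u)\big)\le\tfrac12\|w-u\|^2-\tfrac12\|w'-u\|^2$$

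(Beck and Teboulle 2009, Lemma 2.3). In particular, $P$ increases neither $F$ nor the distance to $w^*$. Put $f=\frac KL(F-F^*)$. Summing over $K$ steps gives

$$f(Py)-f(u)\le\tfrac12\|y-u\|^2-\tfrac12\|Py-u\|^2.$$

Take $u=(1-1/t)Px+w^*/t$, multiply by $t^2$, and use convexity together with $f(Px)\le f(x)$:

$$t^2f(Py)+\tfrac12\|z^+-w^*\|^2\le t(t-1)f(x)+\tfrac12\|z-w^*\|^2.$$

The extra applications of $P$ in Line 3 increase neither term on the left. Since $t_0=1$ and $t_{k+1}(t_{k+1}-1)\le t_k^2$, telescoping gives $t_{n-1}^2f(w_T)\le B^2/2$. With $t_{n-1}=(n+1)/2$ and $n+1>R/5$, this is Formula 13.

Finally, we prove the lower bound. Take $F(w)=\frac\lambda2(w-B)^2$ with $0\le\lambda\le L$, and put $\xi=1-(1-\lambda/L)^K$. Then $\xi$ ranges over $[0,1]$, and $\xi\le K\lambda/L$.

After $R$ cyclic rounds, $B-w_T=B\,q(\xi)$ for a polynomial $q$ of degree at most $R$ with $q(0)=1$. The error is therefore at least $\frac{LB^2}{2K}\,\xi\,q(\xi)^2$. The polynomial $s\,q(s^2)$ has degree at most $2R+1$ and derivative 1 at the origin. By Bernstein's inequality, its maximum modulus on $[-1,1]$ is at least $1/(2R+1)$. Taking $\xi=s^2$ at a maximizing point completes the proof. ∎
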